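# How Many Bits Does a Relative Positional Encoding Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

On graphs without node features, a graph transformer loses no distinguishing power when its relative positional encoding (RPE) is replaced by a suitable absolute positional encoding (APE). With node features this fails, so some information has to be attached to pairs of nodes. We determine how much. There are an APE and an RPE with $O(\sqrt n)$ distinct values on $n$-node graphs that together are at least as strong as every choice of positional encodings, for all node features at once. Conversely, $\Omega(\sqrt n)$ values are necessary, for any APE and any depth, already for binary features. The answer is therefore $\frac12\log_2 n+O(1)$ bits per pair. Matching only the resistance distance, a heat kernel, or three steps of a random walk still takes $\Omega(n^{1/6})$ values. In particular, message passing on a rewired graph with boundedly many edge types cannot match these encodings, whichever APE it is given.

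## 1. Introduction

A graph transformer (GT) sees the topology of its input only through positional encodings. Two kinds are in use, and their costs are very different.

**Absolute positional encodings (APEs)** are attached to the $n$ nodes and enter the model together with the node features.

**Relative positional encodings (RPEs)** are attached to the $n^2$ pairs of nodes and modify attention. Many architectures keep them coarse. T5 sorts relative positions into a fixed number of buckets (Raffel et al., 2020). GraphGPS combines rich APEs with message passing, which uses the single bit of adjacency (Rampášek et al., 2022). Other architectures use finely graded RPEs, such as the resistance distance (Zhang et al., 2023) or random-walk probabilities (Ma et al., 2023).

Black et al. (2024) proved that the two kinds are interchangeable on unfeatured graphs. They also gave two feature assignments on the 4-cycle that adjacency distinguishes and no APE does (their Example 1). Thus a constant RPE is not enough. However, one bit per pair repairs their example, which leaves the size of the gap open:

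> *If the APE is unrestricted, how many distinct values must an RPE take to be as strong as every other RPE on featured graphs?*

An easy argument shows that $n$ values suffice, and the 4-cycle shows that two are needed. We have not found the question, or better bounds, in the literature. The closest work on small encodings is by Flora et al. (2026), who limit the number of channels in particular spectral and walk encodings. Our question ranges over all encodings.

**Our contributions.**

(1) In Section 3.1, we construct an APE and an RPE with $O(\sqrt n)$ values that are together at least as strong as all positional encodings.

(2) The construction rests on an algebraic result of independent interest. The relations of any association scheme on $n$ points, commutative or not, can be merged into $O(\sqrt n)$ classes that still generate its adjacency algebra.

(3) In Section 3.2, we prove a matching lower bound of $\Omega(\sqrt n)$.

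(4) In Section 4, we prove a lower bound of $\Omega(n^{1/6})$ for matching several RPEs that are used in practice.

All proofs are in the appendices.

## 2. Positional Encodings and Graph Transformers

Graphs are finite and unweighted. The upper bounds also hold for directed graphs, and the lower bounds use connected simple undirected graphs. A ***featured graph*** $(G,X)$ has a feature $X(v)$ at every vertex $v$.

### 2.1. Positional Encodings

**Definition 2.1.** An ***APE*** $\phi$ gives every graph a vector-valued map $\phi_G$ on $V_G$. An ***RPE*** $\psi$ gives every graph a vector-valued map $\psi_G$ on $V_G\times V_G$. Both must be preserved by all graph isomorphisms, and neither depends on the features. The ***size*** of $\psi$ on $G$ is the number of distinct values of $\psi_G$.

**Definition 2.2.** The ***$(\phi,\psi)$-WL test*** colors the vertices of $(G,X)$ by
$$\chi^{(0)}(u)=(X(u),\phi_G(u)),$$
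$$\chi^{(t+1)}(u)=\Big(\chi^{(t)}(u),\{\!\{(\chi^{(t)}(v),\psi_G(u,v)):v\in V_G\}\!\}\Big).$$
It ***distinguishes*** two featured graphs if their multisets of colors differ in some round. When $\phi$ is constant we write $\psi$-WL. One test is ***at least as strong as*** another if it distinguishes every pair of featured graphs that the other does.

An RPE is ***diagonally-aware*** if no value occurs both on a pair $(v,v)$ and on a pair of distinct vertices, even in different graphs. A ***$(\phi,\psi)$-GT*** is a transformer that receives $(X,\phi_G)$ as input and uses attention matrices of the form
$$f_1(\psi_G)\odot\operatorname{softmax}\big(QK^T/\sqrt{d}+f_2(\psi_G)\big),$$
with $f_1,f_2$ applied entrywise. The next lemma lets us work with WL tests throughout.

**Lemma 2.3** (Black et al., 2024, Lemma 3.6, extending Zhang et al., 2023). *If $\psi$ is diagonally-aware, then two featured graphs are distinguished by some $(\phi,\psi)$-GT iff they are distinguished by $(\phi,\psi)$-WL.*

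The "only if" direction of their proof does not use diagonal-awareness.

### 2.2. Coherent RPEs

The following is the notion of a coherent configuration (Higman, 1975), stated for RPEs.

**Definition 2.4.** An RPE $\kappa$ is ***coherent*** if it is diagonally-aware and $\kappa_G(u,v)=\kappa_H(x,y)$ implies both $\kappa_G(v,u)=\kappa_H(y,x)$ and
$$\{\!\{(\kappa_G(u,w),\kappa_G(w,v)):w\in V_G\}\!\}=\{\!\{(\kappa_H(x,z),\kappa_H(z,y)):z\in V_H\}\!\}.\tag{1}$$
The ***fibers*** of $G$ are the classes of vertices $u$ with the same value $\kappa_G(u,u)$.

**Example 1.** The ***orbit RPE*** $\psi^*$ assigns to $(u,v)$ an integer naming the isomorphism type of $(G,u,v)$. It is coherent, and its fibers are the orbits of the automorphism group of $G$. The ***orbit APE*** is $\phi^*_G(u)=\psi^*_G(u,u)$. Every RPE is an entrywise function of $\psi^*$, and every APE is a function of $\phi^*$.

**Example 2.** Start the folklore 2-WL algorithm (Weisfeiler & Leman, 1968) from the coloring $(I,\psi,\psi^T)$. Its stable coloring is a coherent RPE that determines $\psi$ entrywise. Unlike $\psi^*$, it requires no isomorphism testing.

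**Fact 1.** *Let $\kappa$ be diagonally-aware. If $\psi(u,v)$ is a function of $\kappa(u,v)$ and $\phi(u)$ is a function of $\kappa(u,u)$, then $\kappa$-WL is at least as strong as $(\phi,\psi)$-WL.*

Indeed, by induction, the $\kappa$-WL color of a vertex in round $t+1$ determines its $(\phi,\psi)$-WL color in round $t$. In particular, $\psi^*$-WL is the strongest test of this form.

## 3. Comparison of Small and Unrestricted RPEs

### 3.1. Main Results: Compressing RPEs

A coherent RPE can have size $n^2$. If the APE names the fibers, then labels can be reused for different pairs of fibers, which brings the size down to $n$. Our first theorem saves a further square root.

**Theorem 3.1.** *Let $\kappa$ be a coherent RPE and let $\phi_G(u)=\kappa_G(u,u)$. There is a function $h$ with nonnegative integer values such that the RPE $\psi=h\circ\kappa$ has the following properties.*

1. *$\psi$ is diagonally-aware.*
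2. *All values of $\psi_G$ are less than $275\sqrt m$, where $m\le|V_G|$ is the size of the largest fiber of $G$.*
3. *$(\phi,\psi)$-WL and $\kappa$-WL are equally strong.*

Taking $\kappa=\psi^*$ and applying Fact 1 and Lemma 2.3 gives a universal pair of encodings.

**Corollary 3.2.** *There is an RPE $\psi^\circ$ of size $O(\sqrt n)$ on all $n$-vertex graphs with the following property. If two featured graphs are distinguished by a GT with any APE and any RPE, then they are distinguished by a $(\phi^*,\psi^\circ)$-GT.*

**Generating adjacency algebras.** The function $h$ is chosen before the features, so it must work for exponentially many initial colorings at once. We achieve this by preserving a matrix algebra.

An ***association scheme*** on $n$ points is a family $(A_a)_{a\in\Omega}$ of nonzero $n\times n$ matrices with entries in $\{0,1\}$ that sums to the all-ones matrix, contains the identity, is closed under transposition, and spans a complex algebra $\mathcal A$. We do not assume that $\mathcal A$ is commutative.

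**Theorem 3.3.** *For every association scheme on $n$ points, $\Omega$ has a partition into at most $275\sqrt n$ classes such that the class sums $\sum_{a\in S}A_a$ generate $\mathcal A$ as an algebra. The identity forms a class by itself.*

Monzillo and Penjić (2023) ask when a commutative scheme is generated by one 0/1 matrix. For three-class schemes, they show that the only exceptions are the symmetric amorphic schemes, in which every merging is again a scheme (see van Dam & Muzychuk, 2010). Theorem 3.3 bounds how far any scheme can be from having such a generator. The amorphic scheme of the affine plane over $\mathbb F_p$ needs all of its $\sqrt n+2$ classes, so it is extremal up to a constant factor.

The proof hashes $\Omega$ at random and then gives $O(\sqrt n)$ relations their own classes. An uncertainty principle shows that hashing does little damage to representations of low multiplicity. Representations of high multiplicity have small total dimension, so they are cheap to repair.

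### 3.2. Main Results: A Matching Lower Bound

**Theorem 3.4.** *For every $n\ge25$ there is a connected graph $G$ on $n$ vertices with the following property. Let $\phi$ be any APE and let $\psi$ be any RPE of size at most $\sqrt n/12$ on $G$. Then there are features $X,Y:V_G\to\{0,1\}$ such that $(G,X)$ and $(G,Y)$ are indistinguishable by $(\phi,\psi)$-WL but are distinguished by one round of $\psi^*$-WL.*

Up to padding, $G$ is the Latin square graph of addition modulo $p$. The features are the carry bit of this addition in two different coordinate systems. Kiss and Somlai (2021) showed that such triangular sets are equidistributed in all but three directions of $\mathbb F_p^2$, and wrote them as weighted sums of lines. We use their decomposition.

Theorem 3.4 differs from the question of how many edge colors are needed to pin down an automorphism group (Grech & Kisielewicz, 2004). For the group of $G$, adjacency alone does that.

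**Rewiring.** A ***rewiring with $k$ edge types*** replaces each graph, in a way preserved by isomorphisms, with a directed graph on the same vertices whose edges each have one of $k$ types. This is an RPE $\psi$ of size at most $k+1$. The states of a message passing network on the rewired graph are functions of the $(\phi,\psi)$-WL colors, even with global pooling in every layer. Hence:

**Corollary 3.5.** *For any APE, message passing on a rewiring needs $\Omega(\sqrt n)$ edge types to be at least as strong as all GTs on featured graphs.*

**Restrictions and Implications.** The lower bounds concern encodings as in Definition 2.1. They do not cover random node identifiers or encodings computed from the features. The upper bound concerns distinguishing power only. We make no claim about the time needed to find $h$, and the compressed encoding may need more layers than the original.

## 4. Resistance Distance, Heat Kernels, and Powers of Matrices

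One might hope that polynomial size is needed only to compete with the orbit RPE. It is also needed for standard encodings. Let $L=D-A$ be the Laplacian and let $\widetilde A=D^{-1}A$.

**Theorem 4.1.** *Let $\psi'$ be one of the following RPEs:*

- *the resistance distance;*
- *the heat kernel at a fixed time $\tau>0$;*
- *the matrix $L^3$;*
- *the random-walk encoding $(I,\widetilde A,\widetilde A^2,\widetilde A^3)$.*

*For every sufficiently large prime $p\equiv3\pmod 4$, there is a connected graph $G$ on $n=3p^2$ vertices with the following property. For any APE $\phi$ and any RPE $\psi$ of size at most $n^{1/6}/12$ on $G$, there are features $X,Y:V_G\to\{0,1\}$ such that $(G,X)$ and $(G,Y)$ are indistinguishable by $(\phi,\psi)$-WL but are distinguished by one round of $\psi'$-WL.*

Together with Corollary 3.2, this shows that $\Theta(\log n)$ bits per pair are necessary and sufficient to match any of these encodings. The lower bound applies to every replacement RPE, including ones that are not roundings of $\psi'$. Black et al. (2024) advise against converting RPEs into APEs. Theorem 4.1 shows that the loss persists when the APE is followed by message passing on the graph and on any fixed number of rewirings with boundedly many edge types.

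## 5. Conclusion and Open Questions

On featured graphs, the advantage of RPEs over APEs amounts to $\frac12\log_2n+O(1)$ bits per pair of nodes. For the resistance distance alone, our bounds leave the optimal size between orders $n^{1/6}$ and $n^{1/2}$. For the shortest-path distance, we do not know whether bounded size suffices. It is also open whether every RPE, coherent or not, can be merged into $O(\sqrt n)$ values with the help of an APE while keeping exactly the same power.

## A. Details from Section 3

### A.1. Generating Adjacency Algebras: Proof of Theorem 3.3

**Background.** We write $M_r$ for the algebra of complex $r\times r$ matrices and use three published results.

**Lemma A.1** (Erdős, 1945). *Let $z_1,\dots,z_s$ be nonzero complex numbers. The sum over a uniformly random subset of them is zero with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le s^{-1/2}$.*

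The complex case follows from the real case by taking real parts after a generic rotation.

**Lemma A.2** (Multiplicity Schwartz–Zippel lemma; Dvir et al., 2013). *Let $P$ be a nonzero polynomial of total degree at most $e$ in $N$ variables, and let $S$ be a finite set of scalars. The expected order of vanishing of $P$ at a uniformly random point of $S^N$ is at most $e/|S|$.*

**Lemma A.3** (Density theorem; Etingof et al., 2011, Theorem 3.2.2). *If $\rho_i:\mathcal B\to M_{r_i}$ are finitely many pairwise non-isomorphic irreducible representations of a unital complex algebra, then $\bigoplus_i\rho_i$ is surjective.*

**Notation.** Fix an association scheme. The diagonals of $A_aA_a^T$ and $A_a^TA_a$ are constant, so all rows and columns of $A_a$ have the same sum $d_a\geq1$. Thus $\sum_a d_a=n$, and the operator norm of $A_a$ is at most $d_a$.

The algebra $\mathcal A$ is closed under adjoints. Hence there are irreducible $*$-representations $\rho_i$ such that $\bigoplus_i\rho_i:\mathcal A\to\bigoplus_iM_{r_i}$ is an isomorphism. Let $m_i\ge1$ be the multiplicity of $\rho_i$ in $\mathbb C^n$. Then
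$$\operatorname{tr}A=\sum_im_i\operatorname{tr}\rho_i(A),\qquad\sum_ir_im_i=n,\qquad\sum_ir_i^2=|\Omega|\le n.\tag{2}$$

The ***weight*** of a linear functional $\ell$ on $\mathcal A$ is
$$w(\ell)=\sum_{a:\ \ell(A_a)\ne0}d_a.$$
The next lemma is an uncertainty principle in the style of Donoho and Stark (1989).

**Lemma A.4.**

1. *If $\ell(A)=y^*\rho_i(A)x$ with $x,y\neq0$, then $w(\ell)\ge n/m_i$.*
2. *If $\ell=\operatorname{tr}\rho_i-\operatorname{tr}\rho_j$ with $i\ne j$ and $r_i=r_j$, then $w(\ell)\ge n/(4r_im_i)$.*

*Proof.* Write $\ell(A)=\sum_k\operatorname{tr}(T_k^*\rho_k(A))$. By (2), $\ell(A)=\operatorname{tr}(Z^*A)$, where $Z\in\mathcal A$ is defined by $\rho_k(Z)=T_k/m_k$. The matrices $A_a/\sqrt{nd_a}$ form an orthonormal basis of $\mathcal A$, so
$$\sum_a\frac{|\ell(A_a)|^2}{nd_a}=\operatorname{tr}(Z^*Z)=\sum_k\frac{\|T_k\|_F^2}{m_k}.$$

In case 1, take $x$ and $y$ to be unit vectors. The right side is $1/m_i$. Since $|\ell(A_a)|\le d_a$, the left side is at most $w(\ell)/n$.

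In case 2, the right side is at least $r_i/m_i$. Since $|\ell(A_a)|\le2r_id_a$, the left side is at most $4r_i^2w(\ell)/n$. ∎

The following lemma bounds the cost of repairing one representation. Its second part uses the rank reduction of Halperin and Rosenthal (1980).

**Lemma A.5.** *Let $\mathcal C\subseteq M_r$ be a unital subalgebra and let $\mathcal S$ span $M_r$.*

1. *If $\mathcal C$ contains a rank-one matrix $xy^*$, then $\mathcal C$ and at most $(r-\dim\mathcal Cx)+(r-\dim y^*\mathcal C)$ elements of $\mathcal S$ generate $M_r$.*
2. *In all cases, $\mathcal C$ and at most $3r$ elements of $\mathcal S$ generate $M_r$.*

*Proof.* (1) The vectors $Zx$ with $Z\in\mathcal S$ span $\mathbb C^r$. So after adjoining at most $r-\dim\mathcal Cx$ elements, we have $\mathcal Cx=\mathbb C^r$. Do the same for $y^*$. Then $\mathcal Cxy^*\mathcal C$ contains every rank-one matrix.

(2) Suppose that $T\in\mathcal C$ has rank $\mu\ge2$. The map $Z\mapsto TZ|_{\operatorname{im}T}$ sends $M_r$ onto $\operatorname{End}(\operatorname{im}T)$. Hence this restriction is non-scalar for some $Z\in\mathcal S$. Adjoin $Z$, and let $\lambda$ be an eigenvalue of the restriction. Then $(TZ-\lambda I)T$ has rank between $1$ and $\mu-1$. Starting from $T=I$, we reach rank one in fewer than $r$ steps. Now apply (1). ∎

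*Proof of Theorem 3.3.* Let $q\geq 0$ be the least integer with $2^q\ge\sqrt n$. Choose independent uniformly random subsets $S_1,\dots,S_{q+2}$ of $\Omega$, and put $B_t=\sum_{a\in S_t}A_a$.

Let $J_0\subseteq\Omega$ consist of the identity and all $a$ with $d_a>\sqrt n$. Then $|J_0|\le2\sqrt n$. For $J\supseteq J_0$, let $\mathcal B(J)$ be the algebra generated by all the $B_t$ and by the $A_a$ with $a\in J$.

We will enlarge $J_0$ to a set $J$ with $\mathcal B(J)=\mathcal A$, adding at most $265\sqrt n$ elements in expectation. This suffices. Fix an outcome that meets the bound, make each element of $J$ a class, and group the remaining elements by their membership in the sets $S_t$. Each $B_t$ is a sum of class sums, and the number of classes is at most
$$2^{q+2}+|J|\le(8+2+265)\sqrt n.$$

We use the following observation twice:

$(\ast)$ Let $w(\ell)\ge s\sqrt n$ with $s>0$, and fix $k$ of the $B_t$ that are jointly independent of $\ell$. The probability that $\ell$ vanishes on these $B_t$ and on all $A_a$ with $a\in J_0$ is at most $s^{-k/2}$.

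Indeed, if $\ell(A_a)=0$ for all $a\in J_0$, then $\ell(A_a)\neq0$ for at least $s$ indices $a$. Lemma A.1 then applies to each $B_t$.

**Step 1: Most eigenvalues are simple.** Let $M=\sum_{t=1}^q2^{t-1}B_t$. Its coefficients in the basis $(A_a)$ are independent and uniform in $\{0,\dots,2^q-1\}$. Let $\delta_i$ be $r_i$ minus the number of distinct eigenvalues of $\rho_i(M)$. We claim that
$$\mathbb E\,\delta_i\le r_i^2/\sqrt n.\tag{3}$$

For $z\in\mathbb C^\Omega$, put $R(z)=\sum_az_a\rho_i(A_a)$ and consider the Hankel matrix
$$H(z)=\big(\operatorname{tr}R(z)^{j+k}\big)_{0\le j,k<r_i}.$$
We have $H(z)=V^T\Lambda V$. Here $V$ is the Vandermonde matrix with one row for each distinct eigenvalue of $R(z)$, and $\Lambda$ is the diagonal matrix of algebraic multiplicities. As $V$ has full row rank, the rank of $H(z)$ is the number of distinct eigenvalues.

The polynomial $\det H(z)$ has degree at most $r_i(r_i-1)$. It is nonzero because $\rho_i$ is surjective. At a point where $H$ has corank $\delta$, a constant change of basis makes $\delta$ columns vanish, so $\det H$ vanishes there to order at least $\delta$. Lemma A.2 now gives (3).

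**Step 2: Making each $\rho_i$ surjective.** Condition on $S_1,\dots,S_q$. Fix $i$ and put $\mathcal C=\rho_i(\mathcal B(J_0))$. Let $e$ be the number of algebraically simple eigenvalues of $\rho_i(M)$. Then $e\ge r_i-2\delta_i$.

If $e=0$, then by Lemma A.5(2), adding at most $3r_i\le6\delta_i$ elements to $J$ makes $\rho_i(\mathcal B(J))=M_{r_i}$.

If $e\ge1$, let $x_1y_1^*,\dots,x_ey_e^*$ be the spectral projections of the simple eigenvalues. They are polynomials in $\rho_i(M)$, so they lie in $\mathcal C$. Suppose that the functional $\ell_j(A)=y_j^*\rho_i(A)x_1$ is nonzero on some $B\in\mathcal B(J_0)$. Then $x_j\in\mathcal Cx_1$, because
$$x_jy_j^*\rho_i(B)x_1=\ell_j(B)x_j.$$
By Lemma A.4(1) and $(\ast)$, applied to $B_{q+1}$ and $B_{q+2}$ with $s=\sqrt n/m_i$, the supposition fails with probability at most $m_i/\sqrt n$. The $x_j$ are linearly independent, so the conditional expectation of $r_i-\dim\mathcal Cx_1$ is at most $2\delta_i+r_im_i/\sqrt n$. The same bound holds for $r_i-\dim y_1^*\mathcal C$. We then apply Lemma A.5(1).

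In both cases, the conditional expectation of the number of elements added for $\rho_i$ is at most $6\delta_i+2r_im_i/\sqrt n$. By (2) and (3), the expected total over all $i$ is at most $8\sqrt n$.

**Step 3: Separating the $\rho_i$.** Call $i$ and $j$ *equivalent* if $\operatorname{tr}\rho_i=\operatorname{tr}\rho_j$ on $\mathcal B(J)$. Evaluating at the identity shows that this forces $r_i=r_j$. For $i\neq j$, the two traces differ on some $A_a$, and adding $a$ to $J$ separates $i$ from $j$. So the number of additions needed to separate all indices is at most the number of indices that are equivalent to another index when $J=J_0$.

By (2), at most $256\sqrt n$ indices satisfy $r_im_i>\sqrt n/256$. Take any other index $i$, and any $j\ne i$ with $r_j=r_i$. Lemma A.4(2) gives
$$w(\operatorname{tr}\rho_i-\operatorname{tr}\rho_j)\ge64\sqrt n.$$
By $(\ast)$, applied to $B_1,\dots,B_q$, the indices $i$ and $j$ are equivalent with probability at most $8^{-q}\le n^{-3/2}$. There are at most $n^2$ pairs. Hence this step adds at most $257\sqrt n$ elements in expectation.

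The $\rho_i$ are now irreducible and pairwise non-isomorphic on $\mathcal B(J)$. By Lemma A.3, $\dim\mathcal B(J)\ge\sum_ir_i^2=\dim\mathcal A$, so $\mathcal B(J)=\mathcal A$. ∎

### A.2. Compressing Coherent RPEs: Proof of Theorem 3.1

For a value $a$ of $\kappa_G$, let $A^G_a$ be the 0/1 matrix of the pairs with that value. By Definition 2.4, these matrices span a unital algebra $\mathcal A_G$ that is closed under adjoints. The diagonal indicator matrix $I_C$ of each fiber $C$ is one of them.

By (1) and diagonal-awareness, $\kappa_G(u,v)$ determines the fibers of $u$ and $v$. Thus each value belongs to a single block $C\times D$, and the matrices of this block span $\mathcal A_{CD}=I_C\mathcal A_GI_D$. Each block $C\times C$ carries an association scheme.

**Lemma A.6.** *For fibers $C\ne D$, the values in $C\times D$ have a partition into at most $3\sqrt{|C|}$ classes such that any algebra containing $\mathcal A_{CC}$, $\mathcal A_{DD}$ and the class sums also contains $\mathcal A_{CD}$.*

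*Proof.* Identify $\mathcal A_G$ with a direct sum of matrix algebras $M_{r_i}$. Let $P_i$ and $Q_i$ be the components of $I_C$ and $I_D$. Then
$$\mathcal A_{CD}=\bigoplus_iP_iM_{r_i}Q_i,$$
and at most $\dim\mathcal A_{CC}\le|C|$ summands are nonzero. If $B\in\mathcal A_{CD}$ has a nonzero $i$-th component, then the products in $(P_iM_{r_i}P_i)\,B\,(Q_iM_{r_i}Q_i)$ span the $i$-th summand. So it suffices that each nonzero summand is *hit*, meaning that some sum of class sums has a nonzero component in it.

Take $q$ independent uniformly random subsets of the values in $C\times D$, where $\sqrt{|C|}\le2^q<2\sqrt{|C|}$. Each nonzero summand is hit by some $A_a^G$. Toggling $a$ shows that a random subset sum misses this summand with probability at most $1/2$. Hence there is an outcome in which at most $|C|2^{-q}\le\sqrt{|C|}$ summands are missed by all $q$ sums. For each missed summand, make one value that hits it a class by itself. Group the other values by their membership in the $q$ subsets. ∎

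*Proof of Theorem 3.1.* Suppose that $\kappa_G(u,v)=\kappa_H(x,y)$. By (1), for every $w\in V_G$ there is a $z\in V_H$ with $\kappa_G(u,w)=\kappa_H(x,z)$. Applying (1) to this equality shows that every value $\kappa_G(w',w)$ occurs in $H$. Hence the value sets of two graphs are equal or disjoint. When they are equal, (1) also shows that $A_a^G\mapsto A_a^H$ is an algebra isomorphism.

We can therefore define $h$ separately on each value set, using one graph $G$ that has it. Partition the values in each block by Theorem 3.3 or Lemma A.6. Give the diagonal values the label $0$, and number the remaining classes within each block by $1,2,\dots$. This gives properties 1 and 2.

Let $N_z^G$ be the 0/1 matrix of the pairs with label $z$. Every class sum has the form $I_CN_z^GI_D$. So the matrices $I_C$ and $N_z^G$ generate $\mathcal A_G$. By the isomorphism above, the same holds for every graph with this value set.

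By Fact 1, $\kappa$-WL is at least as strong as $(\phi,\psi)$-WL. For the converse, let $(G,X)$ and $(H,Y)$ be indistinguishable by $(\phi,\psi)$-WL. They share a value of $\phi$, so $\kappa_G$ and $\kappa_H$ have the same value set.

Run $(\phi,\psi)$-WL on both graphs until the partition of $V_G\sqcup V_H$ by color stops changing. Let $U$ be the space of functions on $V_G\sqcup V_H$ that are constant on the color classes. Since the partition is stable, $U$ is invariant under every $N_z^G\oplus N_z^H$. Since colors determine $\phi$, it is also invariant under $A_a^G\oplus A_a^H$ for every diagonal value $a$.

Each $A_a^G$ is a polynomial in the generators of $\mathcal A_G$, and $A_a^H$ is the same polynomial in the corresponding generators of $\mathcal A_H$. Hence $U$ is invariant under $A_a^G\oplus A_a^H$ for all $a$.

Apply this to the indicator function of a color class $K$. It shows that the number of vertices $v\in K$ in the graph of $u$ with $\kappa(u,v)=a$ depends only on the class of $u$. Vertices in one class also have the same feature. By induction, they have the same $\kappa$-WL color in every round. Each class has equally many vertices in $G$ and in $H$, so $\kappa$-WL does not distinguish $(G,X)$ from $(H,Y)$. ∎

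### A.3. A Lemma for Carry Features

Both lower bounds use the following setting. Let $p\ge5$ be prime, let $\eta$ be the Legendre symbol modulo $p$ with $\eta(0)=0$, and let $W$ be the trivial group or $\mathbb Z_3$. Call a graph ***affine*** if its vertex set is $(\mathbb F_p^2\times W)\sqcup V_0$ and every map
$$(v,w)\mapsto(tv+v_0,\ \eta(t)w+w_0),\qquad t\neq0,\tag{4}$$
extended by the identity on $V_0$, is an automorphism.

The $p+1$ ***directions*** of $\mathbb F_p^2$ are spanned by $v_a=(1,a)$ for $a\in\mathbb F_p$ and by $v_\infty=(0,1)$. The ***$\psi$-profile*** of a direction $a$ is
$$P_\psi(a)=\{\!\{\psi_G((0,0),(v_a,w)):w\in W\}\!\}.$$
By (4), this is also the multiset of values from any vertex $(v,w)$ to the set $\{v+tv_a\}\times W$, for any $t\ne0$.

**Lemma A.7.** *Let $G$ be affine and let $a_1,a_2,a_3,a_4$ be distinct directions. There are features $X,Y:V_G\to\{0,1\}$ such that the following hold for every APE $\phi$ and RPE $\psi$.*

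1. *If the four directions have the same $\psi$-profile, then $(\phi,\psi)$-WL does not distinguish $(G,X)$ and $(G,Y)$.*
2. *If $P_\psi(a_3)\ne P_\psi(a_4)$, then one round of $\psi$-WL distinguishes them.*

*Proof.* Choose linear forms $l_1,l_2,l_3$ whose kernels are the directions $a_1,a_2,a_3$, scaled so that $l_3=l_1+l_2$. Let $[\cdot]$ denote the representative in $\{0,\dots,p-1\}$, and define the carry
$$X(v)=\frac{[l_1(v)]+[l_2(v)]-[l_3(v)]}{p}\in\{0,1\}.$$
Define $Y$ in the same way from $a_1,a_2,a_4$. Give the vertex $(v,w)$ the feature $X(v)$, respectively $Y(v)$, and give $V_0$ the feature $0$.

Let $E_a$ be the space of mean-zero functions on $\mathbb F_p^2$ that are constant along direction $a$. Lines of different directions meet exactly once, so the spaces $E_a$ are pairwise orthogonal. Subtracting the mean from each term of the carry gives
$$X=\mu+F_1+F_2+F_3,\qquad\mu=\frac{p-1}{2p},\qquad F_i\in E_{a_i}.$$
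Each $\|F_i\|^2$ equals a constant $\varsigma>0$ that depends only on $p$. The same decomposition holds for $Y$, with $a_4$ in place of $a_3$.

Fix a value $z$ of $\psi_G$. Let $\nu(a)$ be its multiplicity in $P_\psi(a)$, and let $\nu_\circ$ be the number of $w\in W$ with $\psi_G((0,0),(0,w))=z$. Define an operator on functions on $\mathbb F_p^2$ by
$$(NF)(v)=\nu_\circ F(v)+\sum_a\nu(a)\sum_{t\ne0}F(v+tv_a).$$
Then $(NX)(v)$ counts the vertices $u'$ with feature $1$ and $\psi_G((v,w),u')=z$. The operator $N$ acts on constants as a scalar $d$. On $E_a$ it acts as the scalar
$$\theta_a=p\,\nu(a)+\nu_\circ-\sum_b\nu(b).$$

(1) Here $\theta_{a_1}=\dots=\theta_{a_4}=:\theta$, so
$$NX=d\mu+\theta(X-\mu),\qquad NY=d\mu+\theta(Y-\mu).$$
Consider a vertex $u\notin V_0$. The number of vertices $u'\notin V_0$ with feature $1$ and $\psi_G(u,u')=z$ is thus a function of the feature of $u$, and it is the same function for $X$ and $Y$. The corresponding number for feature $0$ is $d$ minus this number.

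By (4), $\phi_G$ is constant outside $V_0$. Also, for $x\in V_0$, the values $\psi_G(u,x)$ and $\psi_G(x,u)$ do not depend on $u\notin V_0$. Finally, $X$ and $Y$ have equally many ones.

Induction on the round now gives two statements. The color of a vertex outside $V_0$ is a function of its feature, with the same function in both featured graphs. Each vertex of $V_0$ has the same color in both. So the multisets of colors agree.

(2) The multiset of colors after one round determines the number of ordered pairs with both features $1$ and $\psi$-value $z$. For $X$, this number is
$$|W|\,\langle X,NX\rangle=|W|\big(p^2\mu^2d+\varsigma(\theta_{a_1}+\theta_{a_2}+\theta_{a_3})\big).$$
It differs from the number for $Y$ by $|W|\,\varsigma\, p\,(\nu(a_3)-\nu(a_4))$, which is nonzero for some $z$. ∎

### A.4. The Latin Square Graph: Proof of Theorem 3.4

Let $p$ be the largest prime with $p\le\sqrt n$. Then $p\ge5$, and $p>\sqrt n/2$ by Bertrand's postulate. Join two distinct points $(x,y)$ of $\mathbb F_p^2$ if they agree in $x$, in $y$, or in $x+y$. Add a set $V_0$ of $n-p^2$ vertices, each adjacent to all other vertices.

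The resulting graph $G$ is connected and affine, with $W$ trivial. No point of the plane is adjacent to all other vertices, so every automorphism preserves the plane. Let $\Gamma$ be the group of permutations of the plane that the automorphisms induce.

We first show that at most six directions share a $\psi^*$-profile. Consider the lines in the three directions that define $G$. A point off such a line has exactly two neighbors on it. Every clique of at least five points contains three points of one such line, by the pigeonhole principle at any of its points, and therefore lies in that line. So the cliques of size $p$ in the plane are exactly these $3p$ lines.

Two of these lines are parallel iff they are disjoint. Hence $\Gamma$ permutes the three parallel classes, and the kernel $\Gamma_0$ of this action has index at most six.

An element of $\Gamma_0$ has the form $(x,y)\mapsto(\alpha(x),\beta(y))$, where $\alpha(x)+\beta(y)$ depends only on $x+y$. Comparing $(x+1,y)$ with $(x,y+1)$ gives
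$$\alpha(x+1)-\alpha(x)=\beta(y+1)-\beta(y)\quad\text{for all }x,y.$$
Both sides are therefore a constant $t$. So the element is $v\mapsto tv+v_0$, which preserves all directions. Consequently, each $\Gamma$-orbit of pairs of distinct points involves at most six directions, as claimed.

Now let $\psi$ have size $k\le\sqrt n/12$ on $G$. There are at most $k$ different $\psi$-profiles, and $6k<p+1$. So some seven directions have the same $\psi$-profile. Two of them, $a_3$ and $a_4$, have different $\psi^*$-profiles. Let $a_1,a_2$ be two others among the seven. Apply Lemma A.7(1) to $\psi$ and Lemma A.7(2) to $\psi^*$. ∎

## B. Details from Section 4

We construct an affine graph on which each encoding in Theorem 4.1 has $\Omega(p)$ different profiles.

**Background.** Let $p\equiv3\pmod4$ be a prime with $p>3$, so that $\eta(-1)=-1$. Put $\omega=e^{2\pi\mathrm i/p}$ and $\zeta=e^{2\pi\mathrm i/3}$. We use the quadratic Gauss sum
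$$\sum_t\eta(t)\omega^{st}=\mathrm i\sqrt p\,\eta(s).$$
We also use the classical identity $QQ^T=Q^TQ=pI-\mathbf 1\mathbf 1^T$ for the matrix $Q=(\eta(a-b))_{a,b\in\mathbb F_p}$.

### B.1. Many Distinct Character Sums

For $\sigma:\mathbb F_p\to\{-1,0,1\}$ and $a\in\mathbb F_p$, put
$$x_a=\sum_{b:\,\sigma(b)=1}\eta(a-b),\qquad y_a=\sum_{b:\,\sigma(b)=-1}\eta(a-b).$$

**Lemma B.1.** *There is a $\sigma$ for which the pairs $(x_a,y_a)$ take at least $p/52$ distinct values in the disk $x^2+y^2\le2p$.*

*Proof.* Let $T=\sigma^{-1}(1)$ be a uniformly random subset of $\mathbb F_p$, and let $\sigma^{-1}(-1)$ be a uniformly random subset of its complement.

Fix $a\ne a'$. The vector $(\eta(a-b)-\eta(a'-b))_b$ has squared norm $2p$ and entries of absolute value at most $2$. So its support $U$ has at least $p/2$ elements. By Lemma A.1, $x_a=x_{a'}$ has probability at most $\sqrt{2/p}$.

Given $T$ with $|U\setminus T|\ge|U|/4$, the event $y_a=y_{a'}$ has probability at most $\sqrt{8/p}$, again by Lemma A.1. By Chebyshev's inequality, $|U\setminus T|<|U|/4$ has probability at most $4/|U|\le8/p$. Hence $(x_a,y_a)=(x_{a'},y_{a'})$ has probability at most $12/p$.

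We can therefore fix $\sigma$ so that at most $13p$ ordered pairs $(a,a')$, including those with $a=a'$, satisfy $(x_a,y_a)=(x_{a'},y_{a'})$. Since $\|Q\|^2\le p$, we have $\sum_a(x_a^2+y_a^2)\le p^2$. So at least $p/2$ indices $a$ give a point in the disk. By the Cauchy–Schwarz inequality, they give at least $(p/2)^2/(13p)=p/52$ distinct points. ∎

### B.2. Spectral Kernels of a Cayley Graph

Fix $\sigma$ as in Lemma B.1. Let $W_1=\{0\}$, $W_0=\mathbb Z_3$ and $W_{-1}=\{1,-1\}$. These sets satisfy $\sum_{w\in W_\epsilon}\zeta^{\pm w}=\epsilon$. Let $G$ be the Cayley graph of $\mathbb F_p^2\times\mathbb Z_3$ with connection set
$$S=\{(tv_a,w):a\in\mathbb F_p,\ t\ne0,\ w\in W_{\sigma(a)}\}\ \cup\ \{(tv_\infty,\eta(t)):t\ne0\}.$$

The set $S$ is invariant under all maps $(v,w)\mapsto(tv,\eta(t)w)$, and the map with $t=-1$ is negation. So $G$ is undirected and affine, with $V_0=\emptyset$. It is connected, because $S$ projects onto $\mathbb F_p^2\setminus\{0\}$ and $p\cdot(v_\infty,1)$ generates $\{0\}\times\mathbb Z_3$. Its degree $d=|S|$ satisfies $p^2-1\le d\le3p^2$. Put
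$$\lambda_0=d+\sum_a\sigma(a)-\frac12=\Theta(p^2),\qquad c=\frac{\sqrt{3p}}2.$$

**Lemma B.2.** *Let $K=f(L)$ for a real function $f$. For $\epsilon\in\{-1,0,1\}$, let*
$$\beta_\epsilon=f(\lambda_0-\epsilon p+c)-f(\lambda_0-\epsilon p-c).$$
*For $a\in\mathbb F_p$, let $\Delta_a=K((0,0),(v_a,1))-K((0,0),(v_a,-1))$. Then*
$$\Delta_a=-\frac{\sqrt{3p}}{3p^2}\Big((\beta_1-\beta_0)\,x_a-(\beta_0-\beta_{-1})\,y_a\Big).$$

*Proof.* The characters $(v,w)\mapsto\omega^{\xi\cdot v}\zeta^{jw}$ diagonalize $L$. Let $\lambda(\xi,j)$ be their eigenvalues. For $j=\pm1$ and $t\neq0$, we have $\zeta^{j\eta(t)}=-\frac12+\frac{\mathrm i\sqrt3}2j\eta(t)$. Therefore, for $j=\pm1$,
$$\lambda(\xi,j)=d-\sum_{a\in\mathbb F_p}\sigma(a)\sum_{t\ne0}\omega^{t\,\xi\cdot v_a}-\sum_{t\ne0}\omega^{t\xi_2}\Big(-\frac12+\frac{\mathrm i\sqrt3}2j\eta(t)\Big).$$

If $\xi_2=0$, this does not depend on the sign of $j$. Otherwise, write $\xi=s(-b,1)$ with $s\ne0$. Then $\xi\cdot v_a=s(a-b)$, and the Gauss sum gives
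$$\lambda(\xi,j)=\lambda_0-p\,\sigma(b)+j\,\eta(s)\,c.$$
Hence $f(\lambda(\xi,1))-f(\lambda(\xi,-1))=\eta(s)\beta_{\sigma(b)}$.

In the Fourier expansion of $\Delta_a$, the terms with $j=0$ cancel. Since $\zeta-\zeta^{-1}=\mathrm i\sqrt3$, we obtain
$$\Delta_a=\frac{\mathrm i\sqrt3}{3p^2}\sum_b\beta_{\sigma(b)}\sum_{s\ne0}\eta(s)\omega^{s(a-b)}=-\frac{\sqrt{3p}}{3p^2}\sum_b\beta_{\sigma(b)}\,\eta(a-b).$$
Subtracting $\beta_0\sum_b\eta(a-b)=0$ from the last sum gives the formula. ∎

### B.3. Lower Bounds for Common RPEs: Proof of Theorem 4.1

In each of the three cases below, $\beta_0\neq\beta_{-1}$. By Lemma B.2, $\Delta_a$ is then a fixed nonzero multiple of $\theta x_a-y_a$, where
$$\theta=\frac{\beta_1-\beta_0}{\beta_0-\beta_{-1}}.$$

**Resistance distance.** Take $f(\lambda)=1/\lambda$ and $f(0)=0$, so that $K=L^\dagger$. By vertex transitivity, the resistance distance is $2K(u,u)-2K(u,v)$ with $K(u,u)$ constant. It therefore has as many profiles as $K$. Put $q_\epsilon=(\lambda_0-\epsilon p)^2-c^2$. Then $\beta_\epsilon=-2c/q_\epsilon$, and
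$$\theta=\frac{2\lambda_0-p}{2\lambda_0+p}\cdot\frac{q_{-1}}{q_1}=1+\frac{3p}{\lambda_0}+O(p^{-2}).$$

**The matrix $L^3$.** Here $\beta_\epsilon=6c(\lambda_0-\epsilon p)^2+2c^3$, and
$$\theta=\frac{2\lambda_0-p}{2\lambda_0+p}=1-\frac p{\lambda_0}+O(p^{-2}).$$

**Heat kernel.** Take $f(\lambda)=e^{-\tau\lambda}$ for $\lambda>0$; the convention for $f(0)$ does not affect $\Delta_a$. Then $\beta_\epsilon=e^{\tau p\epsilon}\beta_0$ with $\beta_0\ne0$, and $\theta=e^{\tau p}$.

We claim that for large $p$, the only integer solution of $y=\theta x$ with $|x|,|y|\le3\sqrt p$ is $x=y=0$. For the heat kernel, this holds because $\theta>3\sqrt p$. In the other two cases, $0<|\theta-1|=O(1/p)$. So $y-x=(\theta-1)x$ is an integer of absolute value less than $1$, which forces $x=y=0$.

Two points of the disk in Lemma B.1 differ by less than $3\sqrt p$ in each coordinate. By the claim, $\Delta_a$ therefore takes at least $p/52$ distinct values. Each $\Delta_a$ is the difference of two entries of the three-element profile $P_K(a)$, so one profile accounts for at most six of these values. Hence $\psi'$ has at least $p/312$ profiles.

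The same bound holds for the random-walk encoding, because on $G$ the matrix $L^3=d^3(I-\widetilde A)^3$ is an entrywise function of it.

Finally, let $\psi$ have size $k\le n^{1/6}/12$ on $G$. It has at most $k^3$ profiles, and
$$3k^3\le\frac{3\sqrt3\,p}{1728}<\frac p{312}.$$
Choose one direction for each $\psi'$-profile. By the pigeonhole principle, four of these directions have the same $\psi$-profile. Apply Lemma A.7(1) to $\psi$ and Lemma A.7(2) to $\psi'$. ∎
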